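\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newenvironment{proof}{\noindent {\em Proof.} }{\hfill$\Box$\par\vspace{2mm}}

\newcommand{\mix}{\mathrm{mix}}
\newcommand{\slow}{\mathrm{slow}}

\begin{document}

\title{About the Largest Transgressive Over-Yielding\\ in Networks of Chemostats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Dochain, de Leenheer and Rapaport showed that two species in two parallel
chemostats can do better than either species in the same tanks. We compare a
mixed culture with the best monoculture in its own best configuration, for any
number of species with increasing concave growth rates. For species whose growth
curves cross once, we give a necessary and sufficient condition for this stronger
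over-yielding. We then determine the largest factor by which a mixed culture can
reduce the volume. For parallel tanks its supremum is $4/3$. For arbitrary
networks of $N\geq3$ tanks it is asymptotic to $L/(N(L^{2/N}-1))$, uniformly in
$N$, where $L\to\infty$ is the logarithm of the ratio of the input and output
concentrations. Two Monod species suffice to approach these bounds.\\
{\bf Key-words.} Chemostat, gradostat, steady-state, optimal design, over-yielding.
\end{abstract}

\section{Introduction}

Ecologists speak of transgressive over-yielding when a community performs better
than the best of its members grown alone (\cite{SHSL08}). Competition for one
resource in a well-mixed vessel does not produce this effect. In the chemostat
the best competitor excludes the others (\cite{SW95}), and in batch cultures
over-yielding requires additional mechanisms, such as growth thresholds or
variable yields (\cite{RNEH20}).

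In process engineering, spatial structure is a way to reduce the volume needed
to reach a given output concentration. For one species, the optimality of a
stirred tank followed by a plug-flow reactor goes back to \cite{B66}, and belongs
now to the theory of attainable regions (\cite{GHC87}). Finite series
(\cite{LT82,HRT03,DRS22}), tanks coupled by diffusion (\cite{HRG11,CR17}) and
general networks (\cite{TR21}) have also been studied for one species. With
several species, it was found in \cite{RHM08} that, for a broad class of growth
rates, the optimal series of two tanks does not sustain coexistence.

The closest work to ours is \cite{DDR12}. Its main result states that, for two
species with increasing concave growth curves that cross, some configuration of
two parallel tanks has a lower output with one species in each tank than with the
same species in both. The monocultures are there confined to the configuration
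chosen for the mixture, which may suit them poorly. The size of the gain is left
as an open question.

Here each monoculture may use its own best configuration, and the numbers of
species and tanks are arbitrary. Let $s$ be the required ratio of the output and
input concentrations, and $L=\ln(1/s)$. We call gain the ratio of the least
volume needed by a monoculture to the least volume needed by the mixture. We
prove the following.
\begin{itemize}
\item For Monod species, and more generally under a single-crossing assumption,
the gain exceeds $1$ for some $s$ if and only if the best competitor at low
concentration does not have the largest productivity. The condition is the same
for parallel tanks and for arbitrary networks (Proposition \ref{criterion}).
\item For parallel tanks, the supremum of the gain over all communities is
$4(1-s)^2/(3-4s)<4/3$ when $s<1/2$, and $1$ otherwise. At fixed volume, a mixture
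converts at most $9.02\%$ more nutrient than the best monoculture (Proposition
\ref{parallel}).
\item For arbitrary networks the gain is unbounded. Let the mixture use
$N\geq3$ tanks and the monocultures any number. Our main result (Proposition
\ref{main}) is that the supremum of the gain over all communities is
\[
\Big(1+O\Big(\frac1{\ln L}\Big)\Big)\,\frac{L}{N(L^{2/N}-1)}\qquad (s\to0),
\]
uniformly in $N$. This is asymptotic to $L^{1/3}/3$ for three tanks, and to
$L/(2\ln L)$ for an unlimited number. For two tanks the supremum tends to $1$
(Proposition \ref{two}).
\end{itemize}
We know of no earlier sharp bound on the gain of a mixed culture in this model.

Some of the ideas we use are classical. Treating mixing as a convex combination
is the basis of \cite{GHC87}. The tangent-line argument for parallel tanks
resembles the one giving the price of anarchy $4/3$ in selfish routing
(\cite{RT02,CSS08}). Our extremal network grows one species in a side tank and
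injects it into the main stream, a practice known as side-stream bioaugmentation
(see for instance \cite{SSZTO08}).

We first recall the optimal designs for one species. We then turn to several
species, and end with two examples.

\section{One species}
\subsection{Networks of reactors}

A \emph{growth rate} is a smooth function $f$ on $[0,+\infty)$ with $f(0)=0$,
$f'>0$ and $f''\leq0$, as in \cite{DDR12}. We write the model directly for $n$
species with growth rates $f_1,\dots,f_n$. Concentrations are scaled so that the
input concentration $S^{in}$ and the yield coefficients equal $1$. Volumes and
flow rates are divided by the total flow rate.

A \emph{network} has finitely many tanks, with volumes $\tau_j>0$. Tank $j$
receives a flow $a_j\geq0$ from the feed, sends a flow $b_j\geq0$ to the outlet
and a flow $q_{jk}\geq0$ to tank $k$. A flow $a_0\geq0$ bypasses all tanks.
We require
\begin{equation}\label{water}
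a_0+\sum_j a_j=1,\qquad a_j+\sum_kq_{kj}=b_j+\sum_kq_{jk},
\end{equation}
and that each tank can be reached from the feed along positive flows. This
includes series, recirculation loops and diffusion (two equal opposite flows).
The network is \emph{parallel} if all $q_{jk}$ vanish. Its total volume
$\tau=\sum_j\tau_j$ is the inverse of the overall dilution rate $D$.

The nutrient and biomass concentrations $z_j=(S_j,x_{1j},\dots,x_{nj})$ in tank
$j$ satisfy
\begin{equation}\label{model}
\tau_j\dot z_j=a_j(z^{in}-z_j)+\sum_kq_{kj}(z_k-z_j)+\tau_jR(z_j),
\end{equation}
where $z^{in}=(1,0,\dots,0)$ and
\[
R(S,x_1,\dots,x_n)=\Big(-\sum_if_i(S)x_i,\ f_1(S)x_1,\ \dots,\ f_n(S)x_n\Big).
\]
The output is the convex combination $z^{out}=a_0z^{in}+\sum_jb_jz_j$. Steady
states are always understood to be nonnegative. At a steady state one has
\begin{equation}\label{mass}
S_j+\sum_ix_{ij}=1,\qquad S_j>0 .
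\end{equation}
Indeed, the sum in (\ref{mass}) is a weighted average of its values in the flows
entering tank $j$, so its extreme values propagate upstream to the feed. A zero
value of $S_j$ would propagate upstream too.

All our lower bounds on the volume of a general network come from the next Lemma.

\begin{lemma}\label{convex}
Let points $z^{in}$, $z_j$ and vectors $R_j$ of some $\mathbb R^d$ satisfy
\[
a_j(z^{in}-z_j)+\sum_kq_{kj}(z_k-z_j)+\tau_jR_j=0\quad\mbox{for all }j .
\]
Let $\varphi$ be convex on a convex set containing these points, with a
subgradient $p_j$ at $z_j$. Then
\[
\varphi(z^{out})-\varphi(z^{in})\leq\sum_j\tau_j\,p_j\cdot R_j .
\]
Equality holds if $\varphi$ is affine and $p_j$ is its gradient.
\end{lemma}

\begin{proof}
Multiply the $j$th equation by $p_j$, use
$p_j\cdot(z-z_j)\leq\varphi(z)-\varphi(z_j)$, and sum over $j$. By (\ref{water}),
\[
0\leq\varphi(z^{in})-\Big(a_0\varphi(z^{in})+\sum_jb_j\varphi(z_j)\Big)
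+\sum_j\tau_j\,p_j\cdot R_j .
\]
The expression in parentheses is at least $\varphi(z^{out})$. In the affine case
each step is an equality.
\end{proof}

\subsection{The best configurations}

Let $n=1$. The productivity $r(\sigma)=(1-\sigma)f(\sigma)$ is strictly concave
on $[0,1]$, and $r'(1/2)\leq0$. It therefore reaches its maximum $m$ at a unique
point $s^*\in(0,1/2]$. For $s\in(0,1]$ we set
\[
M(s)=\max_{[0,s]}r=r(\min(s,s^*)),\qquad
\theta(s)=\frac{1-s}{M(s)},\qquad T(s)=\int_s^1\frac{d\sigma}{M(\sigma)} .
\]
The function $M$ is $C^1$, concave and nondecreasing. The function $\theta$ is
$C^1$, equals $1/f$ on $(0,s^*]$ and is affine on $[s^*,1]$. Thus $\theta$ and
$T$ are convex and decreasing, and both equal $(1-s)/m$ for $s\geq s^*$.

The following result is essentially known: see \cite{DDR12} for two parallel
tanks and \cite{B66,GHC87} for the second formula.

\begin{proposition}\label{mono}
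Let $s\in(0,1)$. The infimum of $\tau$ over the steady states with
$S^{out}\leq s$ is $\theta(s)$ for parallel networks and $T(s)$ for arbitrary
networks.
\end{proposition}

\begin{proof}
In a parallel network, each tank has $S_j=1$ or $\tau_j/a_j=1/f(S_j)$. In both
cases $\tau_j\geq a_j\theta(S_j)$, and Jensen's inequality gives
$\tau\geq\theta(S^{out})$. One tank at concentration $\min(s,s^*)$, with a bypass
if $s>s^*$, achieves $\theta(s)$.

In an arbitrary network, Lemma \ref{convex} for the nutrient equation and
$\varphi=T$ gives
\[
T(S^{out})\leq\sum_j\tau_j\frac{r(S_j)}{M(S_j)}\leq\tau .
\]
If $s\geq s^*$ we have $T(s)=\theta(s)$. If $s<s^*$, take a first tank at
concentration $s^*$, of volume $T(s^*)$. Follow it by a series of tanks at
concentrations $s^*=\sigma_0>\sigma_1>\dots>\sigma_k=s$, of volumes
$(\sigma_{l-1}-\sigma_l)/r(\sigma_l)$. These volumes form a Riemann sum for
$T(s)-T(s^*)$.
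\end{proof}

\section{Several species}

We attach the index $i$ to the quantities $r,m,s^*,M,\theta,T$ of species $i$.
For the whole community, let $\theta^{\mix}(s)$ be the infimum of $\tau$ over the
steady states of parallel networks with $S^{out}\leq s$. Let $T_N^{\mix}(s)$ be
the same infimum over arbitrary networks of at most $N$ tanks, where
$1\leq N\leq\infty$.

\begin{definition}
The gains at the level $s\in(0,1)$ are
\[
G^{\parallel}(s)=\frac{\min_i\theta_i(s)}{\theta^{\mix}(s)},\qquad
G_N(s)=\frac{\min_iT_i(s)}{T_N^{\mix}(s)} .
\]
There is strong over-yielding among parallel networks if $G^{\parallel}(s)>1$,
and among all networks if $G_\infty(s)>1$.
\end{definition}

Strong over-yielding provides a mixed culture with $S^{out}\leq s$ such that
every monoculture has $S^{out}>s$ in every network of the class with the same
volume. In particular this holds in the same network, which is the property
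studied in \cite{DDR12}.

We make two observations. First, the consumption
$C_j=\sum_if_i(S_j)x_{ij}$ at a steady state satisfies, by (\ref{mass}) and
Lemma \ref{convex},
\begin{equation}\label{cons}
C_j\leq\max_ir_i(S_j),\qquad 1-S^{out}=\sum_j\tau_jC_j .
\end{equation}
Hence $\tau\geq(1-S^{out})/\max_im_i$, and there is no strong over-yielding of
either kind at a level $s\geq1/2$.

Second, sharing the feed among several networks produces any convex combination
of their pairs $(S^{out},\tau)$. Each tank of a parallel network has $S_j=1$ or
$\tau_j/a_j=1/f_i(S_j)$ for some $i$, so $\tau_j\geq a_j\min_i\theta_i(S_j)$.
It follows that $\theta^{\mix}$ is the convex envelope of $\min_i\theta_i$.

\subsection{Existence of strong over-yielding}

In this subsection only, we assume that species $1$ is the best competitor at
low concentration, in the following sense.

\medskip
\noindent{\bf (H)} For each $i\geq2$, either $f_i\leq f_1$ on $[0,1]$, or there
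is $\bar S_i\in(0,1)$ such that
\[
f_i<f_1\mbox{ on }(0,\bar S_i),\quad f_i>f_1\mbox{ on }(\bar S_i,1),\quad
f_i'(0)<f_1'(0),\quad f_i'(\bar S_i)>f_1'(\bar S_i).
\]
This is the crossing assumption of \cite{DDR12}, with transversal intersections.
Monod functions can be written $1/f_i(S)=\nu_i+c_i/S$ with $\nu_i,c_i>0$. Any
finite family of them satisfies (H) if species $1$ has the smallest $c_i$, ties
being broken by the smallest $\nu_i$.

\begin{proposition}\label{criterion}
Under (H), the following are equivalent.
\begin{itemize}
\item[(a)] $m_i>m_1$ for some $i$.
\item[(b)] There is strong over-yielding among parallel networks at some level.
\item[(c)] There is strong over-yielding among all networks at some level.
\end{itemize}
\end{proposition}

\begin{proof}
If $f_i\leq f_1$ then $M_i\leq M_1$. Consider a species $i$ of the other type and
$\sigma\in(0,1)$. The inequality $M_i(\sigma)\geq M_1(\sigma)$ forces
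$\sigma\geq\bar S_i$, and then $r_i>r_1$ on $(\sigma,1)$. Consequently
\begin{equation}\label{persist}
M_i(\sigma)\geq M_1(\sigma)\ \Rightarrow\ M_i\geq M_1\mbox{ on }[\sigma,1],
\qquad M_i(\sigma)>M_1(\sigma)\ \Rightarrow\ m_i>m_1 .
\end{equation}
Let $E=\{i:m_i>m_1\}$. We have shown that $M_i\leq M_1$ for $i\notin E$.

If $E$ is empty, then $\min_i\theta_i=\theta_1$ is convex, and (b) fails. Also
$C_j\leq M_1(S_j)$ by (\ref{cons}), so Lemma \ref{convex} gives
$\tau\geq T_1(S^{out})$, and (c) fails.

Suppose that $E$ is not empty, and let $\Phi$ stand for $\theta$ or for $T$. For
$i\notin E$ we have $\Phi_i\geq\Phi_1$. For $i\in E$, the difference
$\Phi_i-\Phi_1$ is negative on $[1/2,1)$ and tends to $+\infty$ at $0$, because
$f_i'(0)<f_1'(0)$. Let $s_0$ be the smallest zero of these differences, and
$i\in E$ a corresponding index. Then
\[
\Phi_1(s_0)=\Phi_i(s_0)=\min_k\Phi_k(s_0).
\]
We claim that $\Phi_1'(s_0)\neq\Phi_i'(s_0)$.

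For $\Phi=T$, equal derivatives would mean $M_i(s_0)=M_1(s_0)$. By
(\ref{persist}) and $m_i>m_1$, this would give $T_i(s_0)<T_1(s_0)$, which is
false.

For $\Phi=\theta$, we have $M_i(s_0)=M_1(s_0)<m_i$, so $s_0<s_i^*$ and
$M_i'(s_0)>0$. If $s_0\geq s_1^*$, then $M_1'(s_0)=0$. Otherwise
$r_i(s_0)=r_1(s_0)$, so $s_0=\bar S_i$ and $M_i'(s_0)>M_1'(s_0)$ by (H). The
claim follows.

Thus $\frac12\Phi_1(s_0-h)+\frac12\Phi_i(s_0+h)<\Phi_1(s_0)$ for a small $h$ of
suitable sign. Sending half of the feed to each of two nearly optimal
monocultures, at the levels $s_0-h$ and $s_0+h$, proves (b) and (c).
\end{proof}

For two Monod species the condition is a threshold on the input concentration.
In the next statement and its proof we do not scale $S^{in}$ to $1$.

\begin{proposition}\label{monod}
Let $1/f_i(S)=\nu_i+c_i/S$ with $\nu_1>\nu_2>0$ and $c_2>c_1>0$. Set
\[
p=\frac{\nu_1-\nu_2}{2(\sqrt{c_2}-\sqrt{c_1})},\qquad
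\hat S_i=\frac{\sqrt{c_i}}p,\qquad S^c=\frac{\nu_1+2p\sqrt{c_1}}{p^2}.
\]
The properties of Proposition \ref{criterion} hold if and only if $S^{in}>S^c$.
In that case, strong over-yielding among parallel networks occurs exactly at the
output concentrations in $(\hat S_1,\hat S_2)$. These correspond to
$f_1(\hat S_1)<D<f_2(\hat S_2)$, and the least output is then $S^c-1/(p^2D)$.
\end{proposition}

\begin{proof}
Let $t_i$ be the positive root of $S^{in}t^2=\nu_i+2t\sqrt{c_i}$. Then
$1/f_i(S)-t_i^2(S^{in}-S)=(\sqrt{c_i}-t_iS)^2/S$, so $m_i=t_i^{-2}$ and
$s_i^*=\sqrt{c_i}/t_i$. The right-hand sides of the two equations agree at $t=p$,
and the first is the larger one exactly for $t<p$. Hence $t_2<t_1<p$ if
$S^{in}>S^c$, and $t_2\geq t_1$ otherwise. This proves the first assertion.

Let $S^{in}>S^c$. The line $p^2(S^c-S)$ is tangent to $1/f_i$ at $\hat S_i$, and
$\hat S_i<s_i^*$. So it lies below $\theta_i$ and touches it only at $\hat S_i$.
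By (\ref{persist}), $\theta_1\leq\theta_2$ to the left of $\hat S_1$ and
$\theta_2\leq\theta_1$ to the right of $\hat S_2$. The convex envelope
$\theta^{\mix}$ is therefore this line on $[\hat S_1,\hat S_2]$, and
$\min(\theta_1,\theta_2)$ elsewhere.
\end{proof}

\subsection{The gain with parallel reactors}

From now on the growth rates are arbitrary. Multiplying all of them by one
constant amounts to changing the unit of time, and leaves the gains unchanged.

\begin{proposition}\label{parallel}
For any community and $0<u<1/2$, one has
\[
G^{\parallel}(u)\leq\frac{4(1-u)^2}{3-4u}<\frac43 .
\]
If $u$ is the least output of a monoculture in a parallel network of a given
volume, then every steady state of a parallel network of that volume satisfies
\[
S^{out}\geq4u^2(1-u).
\]
For each $u$, both bounds are approached arbitrarily closely by two Monod species
in two tanks.
\end{proposition}

\begin{proof}
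Choose the unit of time so that $\min_i\theta_i(u)=1$. Then $M_i(u)\leq1-u$ for
all $i$. Consider the decreasing affine function
\[
\ell(\sigma)=\frac1{1-u}\Big(1-\frac{\sigma}{4u(1-u)}\Big).
\]
For $\sigma\leq u$, since $4u(1-u)\leq1$,
\[
\frac1{f_i(\sigma)}=\frac{1-\sigma}{r_i(\sigma)}\geq\frac{1-\sigma}{1-u}
\geq\ell(\sigma).
\]
For $\sigma\geq u$, concavity and $f_i(u)\leq1$ give
\[
\frac1{f_i(\sigma)}\geq\frac u\sigma
=\ell(\sigma)+\frac{(\sigma-2u(1-u))^2}{4u(1-u)^2\sigma}\geq\ell(\sigma).
\]
Moreover $\ell(1)\leq0$, which covers the bypass and the washed-out tanks.
Averaging over the branches, we get $\tau\geq\ell(S^{out})$. Taking
$S^{out}\leq u$ gives the first bound, and taking $\tau=1$ gives the second.

Now let $f_1(\sigma)=k_1\sigma/(\epsilon^2+\sigma)$ and
$f_2(\sigma)=k_2\sigma/(1+\epsilon\sigma)$, with $k_1,k_2$ chosen so that
$\theta_1(u)=\theta_2(u)=1$. As $\epsilon\to0$, we have $k_1\to1-u$ and
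$k_2\to1/u$. Put species $1$ in a tank at concentration $\epsilon$, and species
$2$ in a tank at concentration $\sigma_0=2u(1-u)$. Then
$1/f_1(\epsilon)\to\ell(0)$ and $1/f_2(\sigma_0)\to\ell(\sigma_0)$. Since
$0<u<\sigma_0$ and $\ell(\sigma_0)<1<\ell(0)$, the feed can be shared so that
$S^{out}=u$, or so that $\tau=1$. In both cases $\tau-\ell(S^{out})\to0$.
\end{proof}

\begin{remark}
At fixed volume, the relative increase of the converted nutrient is thus at most
$u(1-2u)^2/(1-u)$. The maximum of this expression, reached at $u=(3-\sqrt5)/4$,
gives the best universal constant $(5\sqrt5-11)/2=0.0901\ldots$
\end{remark}

\subsection{The gain with interconnected reactors}

Let $\Gamma_N(s)$ be the supremum of $G_N(s)$ over all finite families of growth
rates. We write
\[
L=\ln(1/s),\qquad B_N=N(L^{2/N}-1),\qquad B_\infty=2\ln L .
\]
In this subsection $s$ is smaller than an absolute constant. This constant, and
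those implied by $O(\cdot)$, depend neither on $N$ nor on the species. The
sequence $B_N$ decreases to $B_\infty$, so $2\ln L\leq B_N\leq3L^{2/3}$ for
$N\geq3$.

We first bound the growth rate of a species that needs at least a unit volume
when it is alone. Set
\[
J(a,b)=\int_0^1\frac{dt}{(1-t)a+tb},\qquad \Lambda=L+2,\qquad
\delta=L^{-1/9},\qquad \eta=J(1/L,1/\delta)=O(\delta\ln L).
\]

\begin{lemma}\label{growth}
If $T(s)\geq1$, then for all $\sigma\in(0,1]$
\begin{equation}\label{slowbound}
f(\sigma)\leq2\Lambda\sigma+\frac1m .
\end{equation}
If in addition $m\geq1/\delta$, then
\begin{equation}\label{fastbound}
f(\sigma)\leq\frac{\Lambda\sigma}{1-\eta}+\frac1L .
\end{equation}
\end{lemma}

\begin{proof}
For $u\leq\sigma$, concavity gives $f(u)\geq uf(\sigma)/\sigma$. Hence $M(u)$ is
at least $u(1-u)f(\sigma)/\sigma$, and at least $f(\sigma)/(4\sigma)$ if
$u\geq1/2$. When $\sigma>s$, it follows that
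\[
\int_s^\sigma\frac{du}{M(u)}\leq\frac\sigma{f(\sigma)}
\Big(\int_s^{1/2}\frac{du}{u(1-u)}+2\Big)\leq\frac{\Lambda\sigma}{f(\sigma)} .
\]
Next, $M$ is concave with $M(\sigma)\geq(1-\sigma)f(\sigma)$ and $M(1)=m$.
Comparing it with its chord, we get for $\sigma<1$
\[
\int_\sigma^1\frac{du}{M(u)}\leq J\Big(f(\sigma),\frac m{1-\sigma}\Big)
\leq J(f(\sigma),m).
\]
Therefore, for every $\sigma\in(0,1]$,
\begin{equation}\label{key}
1\leq T(s)\leq\frac{\Lambda\sigma}{f(\sigma)}+J(f(\sigma),m).
\end{equation}
The logarithmic mean $1/J(a,b)$ is at least the geometric mean $\sqrt{ab}$. Thus
\[
f(\sigma)\leq\Lambda\sigma+\sqrt{f(\sigma)/m}
\leq\Lambda\sigma+\frac{f(\sigma)}2+\frac1{2m},
\]
which is (\ref{slowbound}). If $m\geq1/\delta$, then either $f(\sigma)\leq1/L$,
or the last term of (\ref{key}) is at most $\eta$. Both cases give
(\ref{fastbound}).
\end{proof}

We can now state the main result.

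\begin{proposition}\label{main}
Uniformly for $3\leq N\leq\infty$, one has
\[
\Gamma_N(s)=\Big(1+O\Big(\frac1{\ln L}\Big)\Big)\frac L{B_N}\qquad(s\to0).
\]
The lower bound is obtained with two Monod species that depend only on $s$, in
networks without loops. The steady states used attract every nonnegative solution
of (\ref{model}) for which both species are initially present in each tank.
\end{proposition}

\begin{proof}
It suffices to treat finite $N$, because $T^{\mix}_\infty=\inf_NT_N^{\mix}$ and
$B_\infty=\inf_NB_N$. Steps 1 to 3 prove the upper bound on $\Gamma_N$, and Steps
4 and 5 the remaining assertions.

For the upper bound, take any community, normalized by $\min_iT_i(s)=1$, and any
steady state of a network of at most $N$ tanks with $S^{out}\leq s$. We show that
\begin{equation}\label{goal}
L\tau\geq\big(1-O(\delta\ln L)\big)B_N .
\end{equation}
We may assume that $L\tau\leq B_N$, so that $\tau\leq3\delta^3$.

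\medskip\noindent
\emph{Step 1. The tanks where the slow species are grown.}
Call species $i$ slow if $m_i<1/\delta$, and define the linear forms
\[
v=\sum_{\slow}x_i,\qquad w=\sum_{\slow}\frac{x_i}{m_i}.
\]
Their values at $z_j$ and $z^{out}$ are denoted by $v_j,w_j$ and
$v^{out},w^{out}$. Let $\bar v=\max_jv_j\leq1$. Set $W=\min(\delta,\bar v)$ if
$\bar v>0$, and $W=\delta$ otherwise. We call tank $j$ a \emph{nursery} if
$v_j\geq W$, and \emph{ordinary} otherwise. If $\bar v>0$ there is at least one
nursery. Let $\tau_{\rm nur}$ be the total volume of the nurseries.

On $[0,1]$ we have $f_i\leq2f_i(1/2)=4r_i(1/2)\leq4m_i$. The equality case of
Lemma \ref{convex} and $\bar v\leq W/\delta$ then give
\begin{equation}\label{vout}
v^{out}=\sum_j\tau_j\sum_{\slow}f_i(S_j)x_{ij}
\leq\frac{4\tau\bar v}\delta\leq12\,\delta W .
\end{equation}
The production $\sum_{\slow}f_i(S_j)x_{ij}/m_i$ of $w$ is at most $1$ in every
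tank, by (\ref{mass}) and $(1-S_j)f_i(S_j)\leq m_i$. In an ordinary tank it is at
most $4v_j\leq4\delta$. Hence
\begin{equation}\label{wout}
w^{out}\leq\tau_{\rm nur}+4\delta\tau .
\end{equation}
Finally, define the affine function
\[
y=KS+w+\frac1L,\qquad
K=\Lambda\Big(\frac1{1-\eta}+2\delta\Big)=L\big(1+O(\delta\ln L)\big),
\]
and note that $K\geq L$. Using (\ref{slowbound}) for the slow species and
(\ref{fastbound}) for the others, we obtain
\begin{equation}\label{ordinary}
C_j\leq y_j\quad\mbox{in every ordinary tank.}
\end{equation}

\medskip\noindent
\emph{Step 2. A family of convex functions.}
For $0<c\leq y^{in}=K+1/L$, let
\[
\varphi_c=\max\Big(0,\ c-y-\frac{cv}W\Big).
\]
We have $\varphi_c(z^{in})=0$, and
$\varphi_c(z^{out})\geq(1-12\delta)c-y^{out}$ by (\ref{vout}). Where
$\varphi_c(z_j)=0$ we choose the subgradient $p_j=0$. Where $\varphi_c(z_j)>0$,
tank $j$ is ordinary and $y_j<c$. There the productions of $v$ and $w$ are
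nonnegative, so that $p_j\cdot R(z_j)\leq KC_j\leq Ky_j$ by (\ref{ordinary}).
With $\kappa=1/(1-12\delta)$, Lemma \ref{convex} gives
\begin{equation}\label{levels}
c\leq\kappa y^{out}+\sum_{j\ {\rm ordinary},\ y_j<c}\kappa K\tau_jy_j .
\end{equation}
Number the ordinary tanks with $y_j<y^{in}$ from $1$ to $k$, so that
$y_1\leq\dots\leq y_k$. Apply (\ref{levels}) successively with
$c=y_1,\dots,y_k,y^{in}$. By induction,
$y_l\leq\kappa y^{out}\prod_{j<l}(1+\kappa K\tau_j)$ for $l\leq k$, and finally
\begin{equation}\label{product}
y^{in}\leq\kappa y^{out}\prod_{j=1}^k(1+\kappa K\tau_j).
\end{equation}

\medskip\noindent
\emph{Step 3. Counting the factors.}
We have $Ly^{in}\geq L^2$. Since $LKs\leq\delta$ for small $s$, we also have
$Ly^{out}\leq(1+\delta)(1+Lw^{out})$. With $\xi=\ln(\kappa(1+\delta))=O(\delta)$,
(\ref{product}) becomes
\[
e^{-\xi}L^2\leq(1+Lw^{out})\prod_{j=1}^k(1+\kappa K\tau_j).
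\]
At most $N$ of the factors on the right differ from $1$. Indeed, if $w^{out}>0$
then there is a nursery, and $k\leq N-1$. By (\ref{wout}),
\[
Lw^{out}+\sum_{j=1}^k\kappa K\tau_j\leq\kappa K(1+4\delta)\tau .
\]
The inequality of arithmetic and geometric means now gives
\[
\kappa K(1+4\delta)\tau\geq N\big(e^{-\xi/N}L^{2/N}-1\big)
\geq B_N-\xi L^{2/N}\geq(1-\xi)B_N ,
\]
where we used $L^{2/N}=1+B_N/N\leq B_N$. This proves (\ref{goal}).

\medskip\noindent
\emph{Step 4. A network that reaches the bound.}
Consider the Monod functions
\begin{equation}\label{pair}
f_1(\sigma)=\frac{(1-s)\sigma}{s^2+\sigma},\qquad
f_2(\sigma)=\frac{L\sigma}{1+s\sigma}.
\end{equation}
Since $f_1\leq1-s$ and $f_2(\sigma)\leq L\sigma$, we have $T_1(s)\geq1$ and
$T_2(s)\geq1$. With $\beta=f_1(s)=(1-s)/(1+s)$, we have $\beta\leq f_1<1$ and
$f_2(\sigma)\geq\beta L\sigma$ on $[s,1]$. Set
\[
\rho=L^{2/N},\qquad \epsilon=\rho/L\leq L^{-1/3}.
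\]
Tank I receives the fraction $\epsilon$ of the feed and holds species $1$ at the
concentration $S_{\rm I}=s$. Tank II receives the rest and holds species $2$ at
the concentration $S_{\rm II}=1/(2+\rho)$. Their volumes satisfy
\begin{equation}\label{firsttwo}
\tau_{\rm I}=\frac\rho{\beta L},\qquad \tau_{\rm II}\leq\frac{2+\rho}{\beta L}.
\end{equation}
The mixture of their outflows has
\[
S_0=\epsilon s+(1-\epsilon)S_{\rm II}\in(s,S_{\rm II}),\qquad
x_{10}=\epsilon(1-s),\qquad x_{20}=(1-\epsilon)(1-S_{\rm II})>\tfrac12 .
\]
It flows through a series of $N-2$ tanks. We choose their concentrations
$S_1>\dots>S_{N-2}=s$ so that the numbers $LS_k+\epsilon$, $0\leq k\leq N-2$, are
in geometric progression. Since $\rho^{N-2}\geq\max(\rho,2)$,
\[
\frac{LS_0+\epsilon}{Ls+\epsilon}\leq1+\frac{LS_{\rm II}}\epsilon
=1+\frac{\rho^{N-1}}{2+\rho}\leq\rho^{N-2}.
\]
Therefore
\begin{equation}\label{ratio}
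\frac{S_{k-1}-S_k}{LS_k+\epsilon}\leq\frac{\rho-1}L .
\end{equation}
The steady state equations of the $k$th tank are
\begin{equation}\label{series}
x_{ik}=\frac{x_{i,k-1}}{1-\tau_kf_i(S_k)},\qquad x_{1k}+x_{2k}=1-S_k .
\end{equation}
As $\tau_k$ goes from $0$ to $1/\max_if_i(S_k)$, the sum $x_{1k}+x_{2k}$
increases from $1-S_{k-1}$ to $+\infty$. So (\ref{series}) determines a volume
$\tau_k>0$, and $\tau_kC_k=S_{k-1}-S_k$.

Both biomasses increase along the series. Thus
\[
C_k\geq\beta\big(\epsilon(1-s)+LS_kx_{2k}\big)\geq\tfrac14(LS_k+\epsilon),
\]
and (\ref{ratio}) gives $\sum_k\tau_k\leq4B_N/L\leq12L^{-1/3}$. Since
$x_{1k}-x_{1,k-1}\leq\tau_k$, we deduce $x_{1k}\leq13L^{-1/3}$. As $S_k\leq1/2$,
it follows that $x_{2k}\geq(1-S_k)(1-26L^{-1/3})$. The bound on the consumption
improves to
\[
C_k\geq\big(1-O(L^{-1/3})\big)(1-S_k)(LS_k+\epsilon).
\]
With $1/(1-S_k)\leq1+2S_k$ and (\ref{ratio}), we get
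\[
L\tau_k\leq\big(1+O(L^{-1/3})\big)\big(\rho-1+2(S_{k-1}-S_k)\big).
\]
Summing over $k$ and adding (\ref{firsttwo}), we find
\[
L\tau\leq\big(1+O(L^{-1/3})\big)(B_N+5).
\]
Since $B_N\geq2\ln L$, this is the required lower bound on $\Gamma_N(s)$.

\medskip\noindent
\emph{Step 5. Convergence to the steady state.}
We use the competitive exclusion principle (\cite{SW95}). In one chemostat with
increasing growth rates, suppose that a species is initially present and that its
break-even concentration is strictly below $S^{in}$ and those of all other
species. Then the solution converges to the steady state where this species is
alone. This applies to species $1$ in tank I, because $f_2(s)\leq Ls<f_1(s)$. It
applies to species $2$ in tank II, because
$f_2(S_{\rm II})\geq\beta L/(2+L^{2/3})>1>f_1(S_{\rm II})$. The inflow of the
series therefore converges to $(S_0,x_{10},x_{20})$.

In the $k$th tank, $\tau_kf_1(S_k)<\tau_k<1/2$, and
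$\tau_kf_2(S_k)=1-x_{2,k-1}/x_{2k}<1/2$. Let $(S,x_1,x_2)$ be the state of this
tank at time $t$, and $e_k(t)$ its $\ell^1$ distance to the steady state. Let
$e_0(t)$ be the same distance for the inflow of the series. Write
\[
f_i(S)x_i-f_i(S_k)x_{ik}=f_i(S_k)(x_i-x_{ik})+\big(f_i(S)-f_i(S_k)\big)x_i .
\]
The last term has the sign of $S-S_k$. It is added in the equation of $x_i$ and
subtracted in that of $S$, so its total contribution to the right derivative of
$e_k$ is nonpositive. Hence
\[
\tau_k\frac{d^+e_k}{dt}\leq-\big(1-2\tau_k\max_if_i(S_k)\big)e_k+e_{k-1},
\]
and $e_k\to0$ by induction on $k$.
\end{proof}

Three tanks are necessary for an unbounded gain.

\begin{proposition}\label{two}
For $N=1$ and $N=2$, one has $\Gamma_N(s)=1+O((\ln L)/L)$ as $s\to0$.
\end{proposition}

\begin{proof}
The first species of (\ref{pair}), alone in one tank, shows that
$\Gamma_2\geq\Gamma_1\geq\beta=1-O(s)$. For the upper bound, normalize
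$\min_iT_i(s)=1$ and consider a steady state with $S^{out}\leq s$. Number the
tanks so that $S_1\leq S_2$. Then $S_1\leq s$.

Suppose that all tanks have $S_j\leq L^{-2}$, as is the case if there is only
one. By (\ref{slowbound}) and $m_i\geq(1-\sigma)f_i(\sigma)$, we have
$f_i(\sigma)\leq1+O(1/L)$ for $\sigma\leq L^{-2}$. Then (\ref{cons}) gives
$\tau\geq1-O(1/L)$.

Suppose now that $S_2>L^{-2}$, so that $b_2\leq sL^2$. By (\ref{mass}), some
species $i$ has $x_{i1}>0$ and $x_{i2}/x_{i1}\leq(1-S_2)/(1-S_1)$. Define
\[
\tilde S_j=1-(1-S_1)\frac{x_{ij}}{x_{i1}} .
\]
Then $\tilde S_1=S_1$ and $S_2\leq\tilde S_2\leq1$. By the equations of species
$i$, the numbers $\tilde S_j$ satisfy the hypothesis of Lemma \ref{convex}, with
input $1$ and $R_j=-f_i(S_j)(1-\tilde S_j)\geq-r_i(\tilde S_j)$. Taking
$\varphi=T_i$, we get $\tau\geq T_i(\tilde S^{out})$, where
$\tilde S^{out}\leq s+b_2\leq s(1+L^2)$.

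Since $M_i$ is concave and vanishes at $0$, the ratio $\sigma/M_i(\sigma)$ is
nondecreasing. Therefore $t\mapsto T_i(e^{-t})$ is concave, and it vanishes at
$t=0$. We conclude that
\[
\tau\geq T_i\big(s(1+L^2)\big)\geq\Big(1-\frac{\ln(1+L^2)}L\Big)T_i(s)
\geq1-\frac{\ln(1+L^2)}L .
\]
\end{proof}

\section{Numerical examples}

We first take the two species of \cite{DDR12}, renumbered to satisfy (H):
\[
f_1(S)=\frac S{0.3+S},\qquad f_2(S)=\frac{2S}{3+S}.
\]
Proposition \ref{monod} gives $S^c\simeq10.30$. Above this threshold, strong
over-yielding among parallel networks occurs for $D$ between approximately
$0.832$ and $1.050$. For $S^{in}=40$ and $D=0.9$, the least output is $2.152$
with the mixture and $2.455$ with one species, a reduction of $12.3\%$. For
$S^{in}=10$ and $S^{in}=5$ there is no strong over-yielding in either class,
although the growth curves cross. This explains why the simulations of
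\cite{DDR12} found a gain of about $12\%$ for the first value, and a monoculture
with bypass as the best design for the other two.

The second example shows that interconnections can exceed the factor $4/3$ with
few tanks. In scaled units, let $s=10^{-6}$ and
\[
f_1(\sigma)=\frac\sigma{10^{-10}+\sigma},\qquad
f_2(\sigma)=\frac{15\sigma}{1+10^{-4}\sigma}.
\]
Then $T_1(s)\geq1-s$ and $T_2(s)\geq\frac1{15}\big(2+\ln\frac{1-s}s\big)>1.05$.
We use the layout of Step 4, with $15\%$ of the feed sent to tank I and four
tanks in the series. Table \ref{table} gives the chosen concentrations and the
rounded solution of the steady state equations. The total volume is below $0.70$,
so $G_6(s)>1.4$.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|}
tank & I & II & 1 & 2 & 3 & 4\\
\hline
$S$ & $10^{-6}$ & 0.3 & 0.1 & 0.035 & 0.01 & $10^{-6}$\\
$x_1$ & 1.000 & 0 & 0.171 & 0.192 & 0.208 & 0.218\\
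$x_2$ & 0 & 0.700 & 0.729 & 0.773 & 0.782 & 0.782\\
volume & 0.150 & 0.189 & 0.123 & 0.109 & 0.077 & 0.046
\end{tabular}
\caption{\label{table}A mixed culture in six tanks that needs less volume than
any monoculture in any network.}
\end{center}
\end{table}

\section{Conclusion}

A mixed culture can beat every design of every monoculture, and for Monod species
a comparison of productivities decides whether it does so at some level. With
parallel tanks, it saves less than a quarter of the volume. From three
interconnected tanks on, the gain can be arbitrarily large, and we have found its
exact asymptotic size for each number of tanks. At this order, a rich community
does no better than a well-chosen pair of species.

These results concern steady states of the model without mortality or biomass
retention. The extremal pair depends on the required level $s$, and the gain
grows slowly as $s$ decreases. Finding the optimal network for a given community
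at a given level remains open in general.

\end{document}
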